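# Sharp Sparsity Exponents for Sign Consistency of Joint Sparse Regression with a Plug-in Diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `space` estimator of Peng, Wang, Zhou and Zhu (2009) selects partial correlations by a joint lasso regression that takes an estimate of the diagonal of the concentration matrix as input. Its consistency theorem allows only $q=o(\sqrt{n/\log n})$ edges in the whole network. We determine how far this can be improved for Gaussian data of polynomial dimension, under the same eigenvalue and incoherence conditions. Let $s$ be the smallest non-zero partial correlation in absolute value. Two standard estimators of the diagonal, computed from the same nodewise lasso fits, give different answers. With the estimator of van de Geer et al. (2014), the worst-case sample size for sign consistency on networks of bounded degree is $q^2/s^2$, up to arbitrarily small powers of $n$. Thus the original theorem is sharp. With the residual variance estimator, or with the true diagonal, order $q\log n/s^2$ samples suffice, and this is sharp in the same sense. The lower bounds hold for all values of the `space` tuning parameter at once. They use networks with maximum degree nine, incoherence constant zero, and a bounded condition number that depends on the exponents. On these networks neighborhood selection succeeds as soon as $ns^2/\log n\to\infty$.

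**key words:** concentration network, incoherence, lasso, lower bound, sign consistency

## 1 INTRODUCTION

Covariance selection asks for the zero pattern of a concentration matrix, often from fewer samples than variables. Meinshausen and Bühlmann (2006) approached it by running one lasso regression per variable. Peng et al. (2009) tied these regressions together through the symmetry of the partial correlations. Their method, `space`, needs a preliminary estimate of the diagonal of the concentration matrix. Write $\tau=\sqrt{\log n/n}$, and suppose that each diagonal entry is estimated within $O(\tau)$. Under eigenvalue and incoherence conditions, they proved sign consistency when

$$q\tau\to0,\qquad \frac{\lambda}{\sqrt q\,\tau}\to\infty,\qquad \frac{s}{\sqrt q\,\lambda}\to\infty. \tag{1}$$

Here $q$ is the number of edges, $s$ is the smallest signal and $\lambda$ is the tuning parameter. (The last requirement appears in their Theorem 1 and is used in the proofs of their Theorems 2 and 3.) So the sample size has to exceed $q^2/s^2$, even when all degrees are bounded. Guarantees for separate regressions involve the maximum degree, and one might expect that a better proof would remove $q$ from (1).

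In this paper we show that no such proof exists: each requirement in (1) is necessary up to an arbitrarily small power of $n$. This happens for a widely used diagonal estimator $\hat\sigma_{\rm P}$, which adds the lasso penalty to the residual variance. If that term is dropped, giving the estimator $\hat\sigma_{\rm R}$, the admissible number of strong edges rises from about $n^{1/2}$ to about $n$. It rises no further when the diagonal is known. Table 1 summarizes the results.

*Table 1. Thresholds for $q\asymp n^{\alpha}$ and $s\asymp n^{-\beta}$, on Gaussian networks of bounded degree and polynomial dimension that satisfy conditions C0–C2 of Section 4.*

| Diagonal | Sign consistent for a suitable $\lambda$ | Can fail for every $\lambda$ |
|---|---|---|
| $\hat\sigma_{\rm P}$ | $\alpha+\beta<1/2$ (the range of Peng et al.) | $\alpha+\beta>1/2$ |
| $\hat\sigma_{\rm R}$, or the true diagonal | $\alpha/2+\beta<1/2$ | $\alpha/2+\beta>1/2$ |

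The lower bounds come from a network that collects small biases from many distant vertices onto one pair of variables, multiplying them by nearly $\sqrt q$. One copy of the network amplifies the bias of the diagonal and forces $\lambda$ to be large. A second copy amplifies the shrinkage caused by that $\lambda$ and reverses the sign of an edge.

Several later papers build on the analysis of Peng et al. Khare, Oh and Rajaratnam (2015) carried it over to CONCORD under the same regularity assumptions. Ali et al. (2017) treated PseudoNet and supplied diagonal estimates for $p>n$. Kim and Park (2026) gave an error bound for a matrix-variate version of `space`, again with a penalty level that grows with the number of edges. Lee et al. (2025) avoid the preliminary diagonal by giving up the symmetry constraint. Bounds in terms of the degree are known for the graphical lasso (Ravikumar et al. 2011) and for score matching (Lin, Drton and Shojaie 2016). These assume incoherence for all sign vectors and depend on the absolute row sums of an inverse Hessian, which the conditions of Peng et al. do not control.

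On the negative side, Meinshausen (2008) showed that the graphical lasso can fail where separate regressions succeed. That failure is a violation of incoherence, whereas in our example the incoherence constant is zero. Balmand and Dalalyan (2016) compared diagonal estimators of the two types used here by their own estimation error. Our comparison concerns their effect on the joint regression. We know of no earlier lower bound showing that the dependence on $q$ in (1) is necessary. Our construction draws on the classical fact that an operator on a tree can be invertible on $\ell_2$ but not on $\ell_1$ (see Figà-Talamanca and Picardello 1983). Our upper bound uses the primal–dual witness method (Meinshausen and Bühlmann 2006; Wainwright 2009).

Section 2 defines the estimators, and Section 3 constructs the network. Section 4 states the asymptotic results, and Section 5 discusses their scope. All proofs are in the Supplemental Material.

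## 2 METHOD

### 2.1 Model

We observe $n$ independent samples from $N_p(0,\bar\Sigma)$, and $\mathbf Y_i\in\mathbb R^n$ collects the values of the variable $y_i$. Write $\bar\Sigma^{-1}=(\bar\sigma^{ij})$. The partial correlations $\bar\rho^{ij}=-\bar\sigma^{ij}/\sqrt{\bar\sigma^{ii}\bar\sigma^{jj}}$, $i<j$, form the vector $\bar\theta$. Its support $\mathcal A$ is the edge set. Let $q=|\mathcal A|\ge1$ and $s=\min_{\mathcal A}|\bar\rho^{ij}|$. Let $d_i$ be the degree of vertex $i$, and $d=\max_i d_i$. All of these may depend on $n$.

Given an estimate $\hat\sigma$ of the diagonal $\bar\sigma=(\bar\sigma^{ii})$ and weights $\hat w_i$, a `space` estimate $\hat\theta$ is a minimizer over $\theta=(\rho^{ij})$ of

$$\frac1{2n}\sum_{i=1}^p\hat w_i\Big\|\mathbf Y_i-\sum_{j\ne i}\rho^{ij}\sqrt{\hat\sigma^{jj}/\hat\sigma^{ii}}\,\mathbf Y_j\Big\|_2^2+\lambda\sum_{i<j}|\rho^{ij}|, \tag{2}$$

where $\rho^{ji}=\rho^{ij}$. This is the estimator covered by the theorems of Peng et al.

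Let $\Omega$ have unit diagonal and off-diagonal entries $-\bar\rho^{ij}$. Then $\Sigma=\Omega^{-1}$ is the covariance matrix of the variables $\sqrt{\bar\sigma^{ii}}\,y_i$. Let $Z$ have zero diagonal and off-diagonal entries ${\rm sign}(\Omega_{ij})$. For symmetric matrices put $\langle U,V\rangle=\sum_{i<j}U_{ij}V_{ij}$ and $\|U\|^2=\langle U,U\rangle$.

### 2.2 Estimation of the Diagonal

Write the population regression of variable $i$ on the others as $\mathbf Y_i=\mathbf Y_{-i}\gamma_i+\epsilon_i$. Let $\hat\gamma_i$ minimize

$$\frac1{2n}\|\mathbf Y_i-\mathbf Y_{-i}\gamma\|_2^2+\mu\|\gamma\|_1,\qquad \mu=A_0\tau, \tag{3}$$

where $A_0$ is a constant. Denote the residual sum of squares by $RSS_i$. We consider

$$\hat\sigma^{ii}_{\rm R}=\Big(\frac{RSS_i}{n}\Big)^{-1},\qquad \hat\sigma^{ii}_{\rm P}=\Big(\frac{RSS_i}{n}+\mu\|\hat\gamma_i\|_1\Big)^{-1}.$$

The first is the residual variance estimator. The second is the diagonal of the nodewise estimator in van de Geer et al. (2014, Section 2.1.1). On well-conditioned networks of bounded degree, both have maximal error $O(\tau)$.

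## 3 EXAMPLE

The network is assembled from small independent Gaussian blocks. To each block, with concentration matrix $\Omega_0$, we attach a symmetric *test matrix* $B_0$ such that $M_0=\Omega_0^{-1}B_0+B_0\Omega_0^{-1}$ is diagonal. The test matrices are used only in the proofs.

### 3.1 Blocks

For $a,a',r>0$ with $\chi=aa'-r^2>0$, and for real $u,z$, put

$$\Omega_0=\begin{pmatrix}a&r\\ r&a'\end{pmatrix},\qquad B_0=\begin{pmatrix}u&f\\ f&z\end{pmatrix},\qquad f=\frac{r(u+z)}{a+a'}. \tag{4}$$

Multiplying out gives $M_0={\rm diag}(m_1,m_2)$, where

$$m_1=\frac{2}{a+a'}\Big\{u+z+\frac{a'(a'u-az)}{\chi}\Big\},\qquad m_2=\frac{2}{a+a'}\Big\{u+z-\frac{a(a'u-az)}{\chi}\Big\}. \tag{5}$$

In particular, $am_1+a'm_2=2(u+z)$.

Fix $x\in(1/2,1/\sqrt2)$ close to $1/\sqrt2$, and set

$$t=4-2\sqrt2,\qquad t'=2-t=\frac t{\sqrt2},\qquad \phi=1-\sqrt2\,x,\qquad m=\frac{2(1+2x)}{t\phi}.$$

In the first two blocks below we take $a=t$ and $u=1$, and we determine $r$ from

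$$\chi=\frac{a'(a'-tz)}{(t+a')m/2-1-z}. \tag{6}$$

By (5), this makes $m_1=m$ and $m_2=\{2(1+z)-tm\}/a'$.

**Branch block.** Take $a'=2t'-\phi^3$ and $z=2x+mx\phi^3/2$. Then $m_2=-mx$. Since $a'-tz=\sqrt2\,t\phi+O(\phi^2)$, we have $0<\chi=O(\phi^2)$, so $r$ is well defined for small $\phi$. Append an independent third coordinate with concentration $\phi^3$ and test value $-mx\phi^3/2$. Its entry in $M_0$ is also $-mx$. Rotating the last two coordinates by $45^\circ$ gives

$$\Omega_0=\begin{pmatrix}t&r/\sqrt2&r/\sqrt2\\ r/\sqrt2&t'&t'-\phi^3\\ r/\sqrt2&t'-\phi^3&t'\end{pmatrix},\qquad B_0=\begin{pmatrix}1&f/\sqrt2&f/\sqrt2\\ f/\sqrt2&x&z-x\\ f/\sqrt2&z-x&x\end{pmatrix},$$

with $M_0=m\,{\rm diag}(1,-x,-x)$.

**Leaf block and end block.** Here $z\in[1/10,1]$ is a free parameter. Put $\zeta=4z/(tm-2)$. The leaf block is (4) with $a'=2-\zeta$. For small $\phi$ we have $0<\chi=O(\phi)$, uniformly in $z$, and

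$$m_2=1-tm/2=-2z/\zeta.$$

The end block has a single coordinate, with $\Omega_0=\zeta$ and $B_0=-z$. Hence its $M_0$ also equals $-2z/\zeta$.

**Cap block and top block.** Let $\varrho\in[0,1/6]$. The cap block is (4) with $a=1+\varrho$, $a'=t'$, $r=1/2$ and $z=-1$, and with $u$ chosen to make $m_2=m$. By (5),

$$u=-4\big[a^2+\chi\{1+(a+a')m/2\}\big]\le-4 .$$

The top block has a single coordinate, with $\Omega_0=1-\varrho$ and $B_0=-u$.

### 3.2 Network

Let $h$ be even. In a complete binary tree, place branch blocks at depths $0,\dots,h-1$ and leaf blocks with a common parameter $z$ at depth $h$. Give each leaf its own end block, also counted at depth $h$. Add one cap and one top block. All blocks are independent. Multiply $B_0$ and $M_0$ at depth $j$ by $(-x)^j$.

Now match all coordinates in ordered pairs, as in Table 2.

*Table 2. Matched coordinates and their diagonal entries. The values $u$ and $m_1$ belong to the cap.*

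| First coordinate | Second coordinate | $\Omega_0$ | $B_0$ | $M_0$ |
|---|---|---|---|---|
| cap, 1 | top | $1+\varrho,\ 1-\varrho$ | $u,\ -u$ | $m_1,\ -2u/(1-\varrho)$ |
| root, 1 | cap, 2 | $t,\ t'$ | $1,\ -1$ | both $m$ |
| branch or leaf at depth $j\ge1$, 1 | its parent, 2 or 3 | $t,\ t'$ | $(-x)^j,\ -(-x)^j$ | both $m(-x)^j$ |
| leaf, 2 | its end block | $2-\zeta,\ \zeta$ | $zx^h,\ -zx^h$ | both $-2zx^h/\zeta$ |

For each matched pair we observe the sum and the difference of the two coordinates, divided by $\sqrt2$. We call these two variables *twins*, and write $e$ for the pair of twins from the first row of Table 2. The observed variables form the network $\mathcal N(h,\varrho,z)$.

This change of variables is orthogonal. It turns the three block diagonal matrices into the concentration matrix $\Omega$, a matrix $B$, and $M=\Sigma B+B\Sigma$. Define

$$G=(2x)^h,\qquad P=\langle Z,B\rangle,\qquad T=\sum_iM_{ii}\sum_{j\ne i}|\Omega_{ij}|.$$

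**Lemma 1.** *Let $x$ be close enough to $1/\sqrt2$. There are $c,C>0$, depending only on $x$, such that the following hold for all large even $h$, all $\varrho\in[0,1/6]$ and all $z\in[1/10,1]$.*

*(i) The network has $6\cdot2^h$ vertices, order $2^h$ edges and maximum degree nine. The matrix $\Omega$ has unit diagonal and eigenvalues in $[c,C]$. We have $\Omega_e=\varrho$, and all other non-zero entries exceed $1/6$ in absolute value.*

*(ii) The matrix $B$ has zero diagonal and is supported on $\mathcal A\cup\{e\}$. The matrix $M$ is diagonal except for the entry $b=M_e\in[-C,-c]$. Moreover $\|B\|\le C$ and $\sum_{i,j}|B_{ij}|+\sum_i|M_{ii}|\le CG$. For every set $F$ of pairs and every integer $0\le l\le h$,*

$$\sum_{(i,j)\in F}|B_{ij}|\le CG\big\{(2x)^{-l}+x^{-l}2^{-h}|F|\big\}. \tag{7}$$

*(iii) We have $T\ge cG$. If $z=1/10$, then $P\le-cG$. If $\varrho=0$, there is a value $z=z_h$ for which $P=0$.*

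*(iv) Suppose that $\varrho>0$, or that $\varrho=0$ and $z=z_h$. Let $U^*$ be the symmetric matrix supported on $\mathcal A$ for which $\Sigma U^*+U^*\Sigma$ agrees with $Z$ on $\mathcal A$. Then $\Sigma U^*+U^*\Sigma$ vanishes at every off-diagonal pair outside $\mathcal A$.*

Part (iv) says that the incoherence constant is zero. In the proofs, $\lambda P$ measures the shrinkage that reaches the pair $e$, and $\mu T$ measures the bias of $\hat\sigma_{\rm P}$ that reaches it. The gain $G$ is of order $q^{1/2-\nu}$ when $x=2^{-1/2-\nu}$.

## 4 ASYMPTOTICS

We assume throughout that $p=O(n^\kappa)$ for a fixed $\kappa$. A bound holds *with high probability* (w.h.p.) if, for each $\eta>0$, it holds with probability $1-O(n^{-\eta})$ when its constant is allowed to depend on $\eta$.

Let $w_i$ be deterministic weights. The weights used in (2) must satisfy $\max_i|\hat w_i-w_i|\le C\tau$ w.h.p. This allows $\hat w_i=w_i$ and, under condition D below, $\hat w_i=\hat\sigma^{ii}$. Let $\bar L''$ be the expected Hessian of the loss in (2) with $(\bar\sigma,w)$ in place of $(\hat\sigma,\hat w)$. The following four conditions are those of Peng et al.

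- **C0:** The weights $w_i$ lie in a fixed compact subinterval of $(0,\infty)$.
- **C1:** The eigenvalues of $\bar\Sigma$ lie in a fixed interval $[\Lambda_{\min},\Lambda_{\max}]\subset(0,\infty)$.
- **C2:** For a fixed $\delta<1$, $\ \big|\bar L''_{ij,\mathcal A}[\bar L''_{\mathcal A\mathcal A}]^{-1}{\rm sign}(\bar\theta_{\mathcal A})\big|\le\delta$ whenever $(i,j)\notin\mathcal A$.
- **D:** W.h.p., $\max_i|\hat\sigma^{ii}-\bar\sigma^{ii}|\le C\tau$.

Condition D controls the error along the coordinate axes. Our additional condition asks for the same accuracy in every fixed direction.

- **D$^+$:** For each deterministic unit vector $v$ that vanishes at isolated vertices, $\big|\sum_iv_i(\hat\sigma^{ii}-\bar\sigma^{ii})\big|\le C\tau$ w.h.p., with constants that do not depend on $v$.

The true diagonal satisfies D and D$^+$. Whenever (3) is used, we take $A_0\ge4\Lambda_{\max}\sqrt{\kappa+1}$.

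**Proposition 1.** *Assume C1. If $d\tau=O(1)$, then $\hat\sigma_{\rm R}$ satisfies D. If $qd\tau^2=O(1)$, it satisfies both D and D$^+$. If $d=O(1)$, then $\hat\sigma_{\rm P}$ satisfies D.*

**Theorem 1** (upper bound). *Assume C0–C2, D and D$^+$. For each $\eta>0$ there are constants $C_1,C$ such that the following holds with probability $1-O(n^{-\eta})$. For every $\lambda$ with*

$$C_1\tau\le\lambda\le\frac{s}{C_1\sqrt q}, \tag{8}$$

*problem (2) has a unique solution, ${\rm sign}(\hat\theta)={\rm sign}(\bar\theta)$, and $\|\hat\theta-\bar\theta\|_2\le C\sqrt q\,\lambda$. Without D$^+$, the same holds with $C_1\sqrt q\,\tau$ as the lower limit in (8).*

The last sentence is essentially the result of Peng et al. Under D$^+$, the range (8) is non-empty once $n\ge C_1^4\,q\log n/s^2$. Condition C1 gives $ds^2\le\|\Omega\|_{\rm op}^2=O(1)$, so this sample size implies $qd\tau^2=O(1)$. The improvement therefore applies to $\hat\sigma_{\rm R}$ with no separate restriction on the degrees.

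**Theorem 2** (lower bound). *Fix $\alpha>0$, $\kappa\ge\alpha$ and $\varepsilon>0$. There is $s_*\in(0,1/6]$ such that, for any sequence $0<s_n\le s_*$, there are Gaussian models with the following properties.*

- *We have $q\asymp n^\alpha$, $p\asymp n^\kappa$, $d=9$ and $\bar\sigma^{ii}=1$ for all $i$.*
- *Condition C1 holds with constants depending only on $\alpha$ and $\varepsilon$. Condition C2 holds for $w_i=1$ with $\delta=0$.*
- *Two edges, one of which we call $e$, have partial correlation $-s_n$. All other edges have $|\bar\rho^{ij}|>1/6$.*

*Let $\hat\sigma$ be $\bar\sigma$, $\hat\sigma_{\rm R}$ or $\hat\sigma_{\rm P}$, and let $\hat w_i=1$ or $\hat w_i=\hat\sigma^{ii}$. With probability tending to one, every $\lambda\ge0$ and every solution of (2) whose support equals $\mathcal A$ satisfy*

$$\hat\rho^{\,e}-\bar\rho^{\,e}\ge n^{-\varepsilon}\sqrt q\,\lambda\qquad\text{and}\qquad\lambda\ge n^{-\varepsilon}\tau . \tag{9}$$

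*If $\hat\sigma=\hat\sigma_{\rm P}$, they also satisfy*

$$\lambda\ge n^{-\varepsilon}\min\{\sqrt q\,\tau,\ \sqrt\tau\}. \tag{10}$$

**Theorem 3** (thresholds). *Let $\alpha>0$, $\beta\ge0$ and $\hat w_i=w_i=1$. Consider sequences of models of bounded degree that satisfy C1 and C2, with $q\asymp n^\alpha$ and $s\asymp n^{-\beta}$.*

*(i) Let $\hat\sigma=\hat\sigma_{\rm P}$. If $\alpha+\beta<1/2$, then (2) is sign consistent on every such sequence for suitable $\lambda=\lambda_n$. If $\alpha+\beta>1/2$, there is such a sequence on which, with probability tending to one, no solution for any $\lambda\ge0$ has the sign vector of $\bar\theta$.*

*(ii) For $\hat\sigma=\hat\sigma_{\rm R}$ or $\hat\sigma=\bar\sigma$, the same statements hold with $\alpha/2+\beta$ in place of $\alpha+\beta$.*

The models of Theorem 2 are not hard to learn. The fits from which the diagonal is computed already identify them.

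**Proposition 2.** *In the models of Theorem 2, suppose that $A_0$ is a large enough constant and that $s_n/\tau\to\infty$. Then, with probability tending to one, ${\rm sign}(\hat\gamma_i)={\rm sign}(\gamma_i)$ for all $i$.*

**Remark 1.** Since $\hat\sigma_{\rm P}$ satisfies D, Theorem 2 shows that each part of (1) is sharp up to arbitrarily small powers of $n$. For $\alpha<1/2$, (10) is the requirement on $\lambda$, and (9) gives the requirement on $s$. For $\alpha>1/2$ and small $\varepsilon$, (9) and (10) force $\hat\rho^{\,e}\to\infty$. In that case every solution either selects a wrong graph or reports a partial correlation larger than one, even when $s_n$ is constant.

**Remark 2.** Theorem 2 also holds for CONCORD with its diagonal fixed at $\hat\sigma$, the form in which Khare et al. (2015) prove consistency. Written in terms of $\rho^{ij}$, that criterion is (2) with $\hat w_i=(\hat\sigma^{ii})^2$ and with each penalty term multiplied by $\sqrt{\hat\sigma^{ii}\hat\sigma^{jj}}$. The proof covers this case.

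## 5 SUMMARY

We have identified the exponents that govern sign consistency of `space` with a plug-in diagonal. Under the assumptions of Peng et al., the worst-case sample size is $q^2/s^2$ up to arbitrarily small powers of $n$. A diagonal estimate that is accurate in every fixed direction reduces this to $q/s^2$ in the same sense, and knowing the diagonal does not reduce it further. When nodewise lasso fits supply the diagonal, these results favor the plain residual variance.

The lower bounds are worst-case statements about signs, and they leave open the thresholds for recovering the unsigned graph. The variables in the example are scaled to have unit residual variance, and the condition number grows as $\varepsilon$ decreases. Like the theory of Peng et al., our results concern problem (2). They do not cover the algorithm that alternates between $\theta$ and $\sigma$, or its degree-based weights.

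## REFERENCES

Ali, A., Khare, K., Oh, S.-Y. and Rajaratnam, B. (2017). Generalized pseudolikelihood methods for inverse covariance estimation. *AISTATS*. arXiv:1606.00033.

Balmand, S. and Dalalyan, A. S. (2016). On estimation of the diagonal elements of a sparse precision matrix. *Electronic Journal of Statistics* 10.

Bellec, P. C., Lecué, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Annals of Statistics* 46.

Figà-Talamanca, A. and Picardello, M. A. (1983). *Harmonic Analysis on Free Groups*. Marcel Dekker.

Khare, K., Oh, S.-Y. and Rajaratnam, B. (2015). A convex pseudolikelihood framework for high dimensional partial correlation estimation with convergence guarantees. *Journal of the Royal Statistical Society B* 77.

Kim, H. and Park, S. (2026). Matrix graphical model via joint estimation of partial correlations. arXiv:2609.19718.

Lee, S., Bang, J., Kim, Y., Choi, H., Oh, S.-Y. and Won, J.-H. (2025). Learning massive-scale partial correlation networks in clinical multi-omics studies with HP-ACCORD. arXiv:2412.11554.

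Lin, L., Drton, M. and Shojaie, A. (2016). Estimation of high-dimensional graphical models using regularized score matching. *Electronic Journal of Statistics* 10.

Meinshausen, N. (2008). A note on the Lasso for Gaussian graphical model selection. *Statistics and Probability Letters* 78.

Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. *Annals of Statistics* 34.

Peng, J., Wang, P., Zhou, N. and Zhu, J. (2009). Partial correlation estimation by joint sparse regression models. *Journal of the American Statistical Association* 104. arXiv:0811.4463.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research* 11.

Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics* 5.

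Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. *Biometrika* 99.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics* 42.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55.

# Supplemental Material

## Part I

This part collects properties of the loss function and of the diagonal estimators. Constants $c,C$ may change from line to line.

Let $S$ be the sample second moment matrix of the variables $\sqrt{\bar\sigma^{ii}}\,y_i$, and let $\Delta=S-\Sigma$. Under C1, the eigenvalues of $\Sigma$ and the numbers $\bar\sigma^{ii}$ are bounded away from zero and infinity. We use the standard Gaussian covariance bound and the Hanson–Wright inequality (Vershynin 2018, Theorems 4.6.1 and 6.2.1) in the following form. For a fixed index set $I$ with $|I|=O(n)$ and a fixed matrix $N$, w.h.p.,

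$$\|\Delta_{II}\|_{\rm op}\le C\big(\tau+\sqrt{|I|/n}\big),\qquad |{\rm tr}(N\Delta)|\le C\tau\|N\|_F. \tag{S-1}$$

By the union bound, polynomially many such inequalities hold together w.h.p.

Define the diagonal matrices

$$\Gamma={\rm diag}\sqrt{\frac{\hat\sigma^{ii}}{\bar\sigma^{ii}}},\qquad E={\rm diag}\,\frac{\hat\sigma^{ii}-\bar\sigma^{ii}}{2\bar\sigma^{ii}},\qquad W={\rm diag}\,\frac{w_i}{\bar\sigma^{ii}},\qquad \hat W={\rm diag}\,\frac{\hat w_i}{\hat\sigma^{ii}}.$$

Under C0, C1 and D, w.h.p. the entries of $E$ and $\hat W-W$ are $O(\tau)$, and those of $\Gamma-I-E$ are $O(\tau^2)$.

Let $\mathbb S$ be the space of symmetric matrices with zero diagonal. Let $\mathbb S_F$ be the subspace supported on a set $F$ of pairs. Represent $\theta$ by $V\in\mathbb S$ with $V_{ij}=\bar\rho^{ij}-\rho^{ij}$. The loss in (2) equals

$$\tfrac12{\rm tr}\{\hat W(\Omega+V)\Gamma S\Gamma(\Omega+V)\}={\rm const}+\ell(V)+\tfrac12\hat H(V,V),$$

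where

$$\ell(U)={\rm tr}(\hat WU\Gamma S\Gamma\Omega),\qquad \hat H(U,V)={\rm tr}(\hat WU\Gamma S\Gamma V).$$

The bilinear form of $\bar L''$ is $H(U,V)={\rm tr}(WU\Sigma V)=\sum_iW_{ii}U_i^T\Sigma V_i$, where $U_i$ denotes the $i$th column. Hence $c\|U\|^2\le H(U,U)\le C\|U\|^2$ on $\mathbb S$.

The Karush–Kuhn–Tucker condition for (2) is

$$\ell(U)+\hat H(U,V)=-\lambda\langle\hat Z,U\rangle\quad\text{for all }U\in\mathbb S. \tag{S-2}$$

Here $|\hat Z_{ij}|\le1$, and $\hat Z_{ij}={\rm sign}(\Omega_{ij}+V_{ij})$ whenever that sign is non-zero. For the problem restricted to $\mathbb S_{\mathcal A}$, (S-2) holds for $U\in\mathbb S_{\mathcal A}$.

**Lemma S-1.** *Assume C0, C1, D and $d=O(n)$. Put $\omega=\tau+\sqrt{d/n}$. W.h.p., for every pair $e$ and all $U,V\in\mathbb S_{\mathcal A\cup\{e\}}$:*

*(a) $|\hat H(U,V)-H(U,V)|\le C\omega\|U\|\|V\|$;*

*(b) $|\ell(U)|\le C\sqrt q\,\tau\|U\|$;*

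*(c) $|\ell(U)-{\rm tr}(WU\Delta\Omega)-{\rm tr}(WU\Sigma E\Omega)|\le C\sqrt q\,\tau^2\|U\|$.*

*Proof of Lemma S-1.* The columns $U_i$, $V_i$ and $\Omega_i$ are supported on a set $I$ made up of $i$, its neighbors and at most one more vertex. There are at most $p^2$ such sets. By (S-1), each satisfies $\|\Delta_{II}\|_{\rm op}\le C\omega_i$, where $\omega_i=\tau+\sqrt{d_i/n}$. Comparing $\hat W_{ii}U_i^T\Gamma S\Gamma V_i$ with $W_{ii}U_i^T\Sigma V_i$ and summing over $i$ gives (a).

Since $\Sigma\Omega_i$ is the $i$th coordinate vector and $U_{ii}=0$, we have $U_i^T\Gamma\Sigma\Omega_i=0$. The $i$th term of $\ell(U)$ is therefore

$$\hat W_{ii}U_i^T\Gamma\{\Delta\Gamma+\Sigma(\Gamma-I)\}\Omega_i=W_{ii}U_i^T(\Delta+\Sigma E)\Omega_i+O(\tau\omega_i\|U_i\|_2).$$

The whole term is $O(\omega_i\|U_i\|_2)$. At most $2q+2$ columns of $U$ are non-zero, and $\sum_id_i=2q$. So the sum of $\omega_i^2$ over these columns is at most $Cq\tau^2$. The Cauchy–Schwarz inequality gives (b) and (c). ∎

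Suppose that $\omega$ is small enough. By (a), $\hat H$ is then positive definite on $\mathbb S_{\mathcal A}$. Taking $U=V$ in (S-2) and using (b), the solution of the restricted problem satisfies

$$\|V\|\le\sqrt q\,(C_0\lambda+C\tau)\quad\text{for all }\lambda\ge0, \tag{S-3}$$

where $C_0$ depends only on the constants in C0 and C1.

The next lemma is a standard lasso bound; compare Sun and Zhang (2012). We include a proof because D requires a single $\mu$ to serve for all $\eta$. That the lasso can be tuned independently of the confidence level was shown by Bellec, Lecué and Tsybakov (2018).

**Lemma S-2.** *Assume C1 and $d\tau=O(1)$. W.h.p., for all $i$,*

$$\|\hat\gamma_i-\gamma_i\|_1\le C(d_i+1)\tau,\qquad \big|RSS_i-\|\epsilon_i\|_2^2\big|/n\le C(d_i+1)\tau^2.$$

*Proof of Lemma S-2.* Put $\psi=\mathbf Y_{-i}^T\epsilon_i/n$. Outside an event of exponentially small probability, $\|\epsilon_i\|_2^2\le2n\Lambda_{\max}$. Given such an $\epsilon_i$, the vector $\psi$ is centered Gaussian with covariance at most $2\Lambda_{\max}^2/n$ times the identity. Thus $\|\psi\|_\infty\le C\tau$ w.h.p.

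A fixed signed sum of $k$ coordinates of $\psi$ exceeds $k\mu/2$ with probability at most

$$\exp\{-kn\mu^2/(16\Lambda_{\max}^2)\}\le n^{-k(\kappa+1)}.$$

Take a fixed integer $k\ge\kappa+\eta$. A union bound over the at most $p(2p)^k$ choices shows that, with probability $1-O(n^{-\eta})$, for every $i$ fewer than $k$ coordinates have $|\psi_j|>\mu/2$.

Let $I$ be the union of these coordinates with the support of $\gamma_i$, and let $v=\hat\gamma_i-\gamma_i$. Comparing (3) at $\hat\gamma_i$ and $\gamma_i$ gives

$$\frac1{2n}\|\mathbf Y_{-i}v\|_2^2+\frac\mu2\|v_{I^c}\|_1\le C\tau\|v_I\|_1. \tag{S-4}$$

So $\|v\|_1\le C\sqrt{d_i+1}\,\|v\|_2$.

By Theorem 1 of Raskutti, Wainwright and Yu (2010), with probability $1-O(e^{-cn})$ the $n\times p$ data matrix $\mathbf Y$ satisfies

$$\frac{\|\mathbf Yv\|_2}{\sqrt n}\ge\frac14\|\bar\Sigma^{1/2}v\|_2-9\sqrt{\frac{\max_j\bar\Sigma_{jj}\,\log p}n}\,\|v\|_1\quad\text{for all }v.$$

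Since $(d+1)\tau^2\to0$, our error vector has $\|\mathbf Y_{-i}v\|_2^2/n\ge c\|v\|_2^2$. With (S-4), this gives $\|v\|_1\le C(d_i+1)\tau$ and $\|\mathbf Y_{-i}v\|_2^2/n\le C(d_i+1)\tau^2$. Finally,

$$(RSS_i-\|\epsilon_i\|_2^2)/n=-2\psi^Tv+\|\mathbf Y_{-i}v\|_2^2/n .\qquad∎$$

*Proof of Proposition 1.* Put $\xi_i=\bar\sigma^{ii}\|\epsilon_i\|_2^2/n-1=(\Omega\Delta\Omega)_{ii}$. By (S-1), for each fixed vector $v$, w.h.p.,

$$\Big|\sum_iv_i\xi_i\Big|\le C\tau\|v\|_2. \tag{S-5}$$

In particular $\max_i|\xi_i|\le C\tau$ w.h.p. Lemma S-2 now gives

$$2E_{ii}=\begin{cases}-\xi_i+O\{(d_i+1)\tau^2\}&\text{for }\hat\sigma_{\rm R},\text{ if }d\tau=O(1),\\[2pt] -\xi_i-\mu\bar\sigma^{ii}\|\gamma_i\|_1+O(\tau^2)&\text{for }\hat\sigma_{\rm P},\text{ if }d=O(1).\end{cases} \tag{S-6}$$

This proves both statements about D.

If $qd\tau^2=O(1)$, then $d\tau=O(1)$ because $d\le q$. Over the non-isolated vertices, the remainders in the first line of (S-6) have Euclidean norm at most

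$$C\tau^2\Big(\sum_id_i^2\Big)^{1/2}\le C\tau^2\sqrt{2qd}=O(\tau).$$

Together with (S-5), this proves D$^+$. ∎

## Part II

This part verifies the properties of the network.

Let $\mathcal B$ be the image of the symmetric block diagonal matrices under the change of variables in Section 3.2. The entries of an image are given by three rules.

- **R1:** A matched pair with diagonal entries $(n_1,n_2)$ gives both twins the diagonal entry $(n_1+n_2)/2$. The entry between the twins is $(n_1-n_2)/2$.
- **R2:** An off-diagonal entry $n_{12}$ inside a block gives four entries $\pm n_{12}/2$ between the two corresponding pairs of twins. The signs do not depend on the matrix.
- **R3:** All other entries are zero.

These contributions do not overlap, because the matching links the blocks in a tree.

*Proof of Lemma 1(i).* The counts follow from the construction. A variable formed from blocks of sizes $k_1,k_2\le3$ has degree at most $1+2(k_1-1)+2(k_2-1)\le9$, with equality between two branch blocks. Table 2 and R1 give the unit diagonal and $\Omega_e=\varrho$.

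The eigenvalues of $\Omega$ are those of the blocks. The blocks are positive definite and depend continuously on $(\varrho,z)$ in a compact set, which gives the eigenvalue bounds.

As $\phi\to0$, we have $r\to2^{1/4}t$ in a branch block and $r\to\sqrt{2t}$ in a leaf. So the absolute values of the non-zero off-diagonal entries other than $\Omega_e$ converge to

$$t-1,\quad \tfrac14,\quad 2^{-5/4}t,\quad t'/2,\quad \sqrt{t/2},\quad 1.$$

The smallest of these is $t-1=3-2\sqrt2>1/6$.

*Proof of Lemma 1(ii).* Table 2 and R1–R3 show that $B$ has zero diagonal and is supported on $\mathcal A\cup\{e\}$. They also show that $B_e=u\le-4$, and that $e$ is the only off-diagonal position at which $M$ can be non-zero. Therefore

$$ub=\langle B,M\rangle={\rm tr}(B\Sigma B)\ge cu^2,$$

which gives $b\le-c$. Also $|b|\le C$, since $b$ involves only the cap and top blocks.

Depth $j$ contributes $O(2^j)$ entries of size $O(x^j)$ to $B$ and $M$. The norm bounds follow from $2x^2<1<2x$. For (7), the entries of depth at most $h-l$, including those of the cap and top, have total absolute value $O((2x)^{h-l})$. Each deeper entry is $O(x^{h-l})$.

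*Proof of Lemma 1(iii).* Write $T=\sum_{i<j}(M_{ii}+M_{jj})|\Omega_{ij}|$. All off-diagonal entries of the blocks $\Omega_0$ are positive, and so are the entries of $\Omega$ between twins other than $e$.

Assign to each branch or leaf block its entries under R2 and the twin entry of its first coordinate. Assign to each leaf also the twin entry of its second coordinate. Apart from the factor $(-x)^j$, a branch block and a leaf block then contribute the following amounts to $P$ and $T$, each in terms of its own parameters:

$$P_{\rm br}=1+2\sqrt2f+2(z-x),\qquad T_{\rm br}=2m(t-1)+2\sqrt2\,m(1-x)r-4mx(t'-\phi^3),$$

$$P_{\rm lf}=1+2f+z,\qquad T_{\rm lf}=2m(t-1)+2(m+m_2)r+2m_2(1-\zeta).$$

Summing over depths, with $h$ even,

$$P=G\Big(P_{\rm lf}-\frac{P_{\rm br}}{1+2x}\Big)+O(1),\qquad T=G\Big(T_{\rm lf}-\frac{T_{\rm br}}{1+2x}\Big)+O(1). \tag{S-7}$$

The $O(1)$ terms are uniform in $h$, $\varrho$ and $z$.

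Now let $\phi\to0$. In a branch block, $z\to\sqrt2$ and $f\to2^{1/4}$. Hence

$$\frac{P_{\rm br}}{1+2x}\to\frac{1+2^{7/4}+\sqrt2}{1+\sqrt2}\in(2.39,\,2.40),\qquad \frac{T_{\rm br}}m\to2^{5/4}(\sqrt2-1)t-2<-0.8 .$$

In a leaf, $m_2/m\to-t/2$. Uniformly in $z\in[1/10,1]$,

$$\frac{P_{\rm lf}}{1+z}\to1+\frac{2\sqrt{2t}}{t+2}\in(1.96,\,1.97),\qquad \frac{T_{\rm lf}}m\to(2-t)(\sqrt{2t}-1)>0.4 .$$

Fix $\phi$ small enough. The coefficient of $G$ in $T$ is then positive, uniformly in $z$. The coefficient of $G$ in $P$ is negative at $z=1/10$ and positive at $z=1$. For large $h$, (S-7) gives the two inequalities in (iii). Since $P$ is continuous in $z$, it also gives a zero $z_h$.

*Proof of Lemma 1(iv).* The space $\mathcal B$ contains $\Sigma$ and is preserved by $U\mapsto\Sigma U+U\Sigma$. By R1 and R2, it contains $Z$. By R1, it is also preserved when the diagonal, or the entry at $e$, is set to zero. Its members vanish off the diagonal and off $\mathcal A\cup\{e\}$.

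It follows that $U\mapsto(\Sigma U+U\Sigma)|_{\mathcal A}$ maps $\mathcal B\cap\mathbb S_{\mathcal A}$ into itself. This map is positive definite, so it is onto, and $U^*\in\mathcal B$. Hence $\Sigma U^*+U^*\Sigma\in\mathcal B$.

This proves the claim except at $e$ when $\varrho=0$. In that case $U^*_e=0$, and

$$P+u\,(\Sigma U^*+U^*\Sigma)_e=\langle B,\Sigma U^*+U^*\Sigma\rangle=\langle M,U^*\rangle=bU^*_e=0 .$$

Since $P=0$ and $u\neq0$, the entry at $e$ vanishes too. ∎

## Part III

This part proves Theorems 1–3 and Proposition 2.

*Proof of Theorem 1.* We may assume that the range (8) is non-empty and that $C_1\ge1$. Then $\sqrt q\,\tau\le s/C_1^2$. Since $s\le1$ and $ds^2\le C$, we obtain

$$\sqrt q\,\omega\le C/C_1^2. \tag{S-8}$$

Thus Lemma S-1 applies. None of the constants $C$ below depends on $C_1$.

Let $V$ solve the restricted problem. For large $C_1$, (S-3) gives $\|V\|\le C\sqrt q\,\lambda<s$. So the restricted solution has the correct signs, and $\hat Z=Z$ on $\mathcal A$.

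Fix a pair $e\notin\mathcal A$, and let $J_e\in\mathbb S$ be its indicator matrix. Let $\Pi$ be the projection onto $\mathbb S_{\mathcal A}$ that is orthogonal for $H$, and put $U=J_e-\Pi J_e$. Then $U$ is deterministic, $\|U\|\le C$ and $H(U,V)=0$. Condition C2 says that $|\langle Z,\Pi J_e\rangle|\le\delta$. Applying (S-2) to $\Pi J_e$, we find that the gradient of the loss at $e$ is

$$\ell(J_e)+\hat H(J_e,V)=\ell(U)+(\hat H-H)(U,V)-\lambda\langle Z,\Pi J_e\rangle. \tag{S-9}$$

By Lemma S-1(a) and (S-8), the middle term on the right is at most $C\omega\sqrt q\,\lambda\le C\lambda/C_1^2$ in absolute value.

To bound $\ell(U)$, use Lemma S-1(c). Its remainder is $O(\tau)$ by (S-8), and ${\rm tr}(WU\Delta\Omega)=O(\tau)$ w.h.p. by (S-1). The other term is

$${\rm tr}(WU\Sigma E\Omega)=\sum_i\pi_iE_{ii},\qquad \pi_i=(\Omega WU\Sigma)_{ii}.$$

Here $\|\pi\|_2\le\|\Omega WU\Sigma\|_F\le C$. At an isolated vertex, $\pi_i=W_{ii}U_{ii}=0$. So D$^+$ makes this term $O(\tau)$ w.h.p.

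After a union bound over $e$, we have $|\ell(U)|\le C\tau\le C\lambda/C_1$ for all $e$. Without D$^+$, Lemma S-1(b) gives $|\ell(U)|\le C\sqrt q\,\tau$. This is again at most $C\lambda/C_1$ in the smaller range of $\lambda$.

For large $C_1$, the absolute value of (S-9) is thus less than $\lambda$ at every non-edge. Hence $V$ solves the full problem. All solutions of (2) have the same fitted values and the same gradient, so they all vanish off $\mathcal A$. Since $\hat H$ is positive definite on $\mathbb S_{\mathcal A}$, the solution is unique. The events used do not depend on $\lambda$. ∎

*Proof of Theorem 2.* Take $x=2^{-1/2-\nu}$, with $\nu>0$ so small that Lemma 1 applies and $\alpha\nu\le\min(\varepsilon/2,1/8)$. Choose even $h$ with $2^h\asymp n^\alpha$. The model has the following independent components:

- the network $\mathcal N_1=\mathcal N(h,0,z_h)$;
- the network $\mathcal N_2=\mathcal N(h,s_n,1/10)$, whose distinguished pair is the edge $e$ of the theorem;
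- two variables whose concentration matrix has unit diagonal and off-diagonal entry $s_n$;
- $\lceil n^\kappa\rceil+2$ isolated standard normal variables.

Lemma 1(i) and (iv) give the listed properties. Indeed $W=I$, so the expression in C2 is the absolute value of an entry of $\Sigma U^*+U^*\Sigma$. Entries between different components are zero. Also

$$G\asymp\sqrt q\,n^{-\alpha\nu},\qquad \sqrt q\,\tau=o(G), \tag{S-10}$$

and $G$ grows as a positive power of $n$.

By Proposition 1, all three diagonal estimators satisfy D. We work on the intersection of the events from Part I and the event in Step 1 below. None of them depends on $\lambda$. Let $V$ represent a solution with support $\mathcal A$. Then $V\in\mathbb S_{\mathcal A}$, and (S-3) holds.

*Step 1: crude bounds on $\lambda$.* Fix two isolated variables $i,j$. At this pair, (S-2) gives

$$\lambda\ge(\hat W_{ii}+\hat W_{jj})\,|(\Gamma S\Gamma)_{ij}|\ge|S_{ij}|.$$

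Since $\sqrt n\,S_{ij}$ is asymptotically standard normal, $|S_{ij}|\ge n^{-1/2}/\log n$ with probability tending to one.

Next let $i,j$ be the component with two variables. Its edge is selected, so (S-2) requires

$$\lambda<(\hat W_{ii}+\hat W_{jj})\,|(\Gamma S\Gamma)_{ij}|=\frac{2s_n}{1-s_n^2}+O(\tau).$$

Thus, for large $n$,

$$n^{-1/2}/\log n\le\lambda\le3s_*. \tag{S-11}$$

This proves the second inequality in (9).

Let $F$ be the set of edges on which $\hat Z\ne Z$. All but two edges have $|\Omega_{ij}|>1/6$. By (S-3),

$$|F|\le2+36\|V\|^2\le2+36q(C_0\lambda+C\tau)^2. \tag{S-12}$$

*Step 2: testing the optimality condition.* Let $B$, $M$, $b$ and $e$ belong to either $\mathcal N_1$ or $\mathcal N_2$, with the matrices extended by zeros. By Lemma 1(ii), $H(B,V)=\langle M,V\rangle=bV_e$. Put $\pi_i=(\Omega B\Sigma)_{ii}$. Since $\Omega B\Sigma=\Omega M-B$,

$$\pi_i=M_{ii}+\varrho\,b\,1\{i\in e\}.$$

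We have $\|\pi\|_2\le C$ and $\|\pi\|_1\le CG$.

Now take $U=B$ in (S-2). By Lemma S-1(a) and (S-3), replacing $\hat H$ by $H$ costs $O\{\sqrt q\,\tau(\lambda+\tau)\}$. By Lemma S-1(c) and (S-1),

$$\ell(B)=\sum_i\pi_iE_{ii}+O(\tau+\sqrt q\,\tau^2).$$

For the true diagonal, $E=0$. For the two estimators, substitute (S-6) and apply (S-5) to the deterministic vector $\pi$. In all cases,

$$bV_e=-\lambda\langle\hat Z,B\rangle+\frac\mu2\,1\{\hat\sigma=\hat\sigma_{\rm P}\}\sum_i\pi_i\|\gamma_i\|_1+O\{\tau+\sqrt q\,\tau(\lambda+\tau)\}. \tag{S-13}$$

Here $\|\gamma_i\|_1=\sum_{j\ne i}|\Omega_{ij}|\le9$.

*Step 3: the first network forces a large $\lambda$.* Let $\hat\sigma=\hat\sigma_{\rm P}$, and apply (S-13) to $\mathcal N_1$. Its distinguished pair is not an edge, so the left side is zero. Since $\varrho=0$, the sum in (S-13) equals $T\ge cG$. Since $P=0$, the Cauchy–Schwarz inequality and (S-12) give

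$$|\langle\hat Z,B\rangle|=|\langle\hat Z-Z,B\rangle|\le2\|B\|\sqrt{|F|+1}\le C\{1+\sqrt q\,(\lambda+\tau)\}.$$

By (S-10), $\tau+\sqrt q\,\tau^2=o(\tau G)$. Therefore

$$c\,\tau G\le\lambda+\sqrt q\,\lambda^2+\sqrt q\,\tau\lambda .$$

One of the three terms on the right is at least a third of the left side. Hence

$$\lambda\ge c\min\Big\{\tau G,\ \big(\tau G/\sqrt q\big)^{1/2},\ G/\sqrt q\Big\}.$$

In view of (S-10) and the choice of $\nu$, this proves (10). It also shows that $\lambda/\tau\to\infty$, uniformly over the solutions considered.

*Step 4: the second network amplifies the shrinkage.* For $\mathcal N_2$, the matrix $B$ is supported on $\mathcal A$, and $P\le-c_0G$ for a constant $c_0>0$. By (S-11) and (S-12), $|F|\le C's_*^2\,2^h$ for large $n$, where $C'$ depends only on $x$.

In (7), first choose $l$ large and then choose $s_*$ small, so that $2\sum_F|B_{ij}|\le c_0G/2$. This gives

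$$\langle\hat Z,B\rangle\le-c_0G/2 .$$

The second term on the right of (S-13) is zero unless $\hat\sigma=\hat\sigma_{\rm P}$. In that case it is $O(\tau G)$, which is $o(\lambda G)$ by Step 3. By (S-10) and (S-11), the remainder in (S-13) divided by $\lambda G$ is

$$O\big\{(\log n)^{3/2}(G^{-1}+n^{\alpha\nu}\tau)\big\}=o(1).$$

So $bV_e\ge c\lambda G$. Since $-C\le b<0$, for large $n$,

$$\hat\rho^{\,e}-\bar\rho^{\,e}=-V_e\ge c\lambda G\ge n^{-\varepsilon}\sqrt q\,\lambda .$$

This completes the proof of (9).

For Remark 2, the weights $(\hat\sigma^{ii})^2$ are $1+O(\tau)$, so Lemma S-1 applies. The factors in the penalty multiply each $\hat Z_{ij}$ in (S-2) by $1+O(\tau)$. This leaves (S-11) and (S-12) valid, after enlarging $C_0$. It changes $\lambda\langle\hat Z,B\rangle$ by $O(\lambda\tau G)$, which is absorbed in the remainder of (S-13). ∎

*Proof of Theorem 3.* If $\alpha+\beta<1/2$, then $q\tau/s\to0$. If $\alpha/2+\beta<1/2$, then $\sqrt q\,\tau/s\to0$. The positive statements follow from Proposition 1 and Theorem 1.

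For the negative statements, use Theorem 2 with $s_n=s_*n^{-\beta}$. A solution with the correct sign vector has support $\mathcal A$ and satisfies $\hat\rho^{\,e}-\bar\rho^{\,e}<s_n$.

By (9), this difference is at least $n^{-2\varepsilon}\sqrt q\,\tau$. That exceeds $s_n$ for large $n$ if $\alpha/2+\beta>1/2$ and $\varepsilon$ is small.

For $\hat\sigma_{\rm P}$, (9) and (10) show that the difference is at least $n^{-2\varepsilon}\min\{q\tau,\sqrt{q\tau}\}$. If $\alpha+\beta>1/2$, both $\alpha-1/2$ and $(\alpha-1/2)/2$ exceed $-\beta$. A small $\varepsilon$ again gives a contradiction. ∎

*Proof of Proposition 2.* Let $I$ be the set of neighbors of a vertex $i$. We first show that

$$|\Sigma_{jI}\Sigma_{II}^{-1}Z_{Ii}|\le1/2\quad\text{for all }j\notin I\cup\{i\}. \tag{S-14}$$

This is immediate outside $\mathcal N_1$ and $\mathcal N_2$. Inside them, let $\mathcal K$ be the span of the coordinates of the two blocks from which $i$ is formed. Both $\Sigma$ and $Z$ preserve $\mathcal K$ and $\mathcal K^\perp$. By R1–R3, the coordinate space $\mathbb R^I$ is the sum of its intersections with $\mathcal K$ and $\mathcal K^\perp$. The column $Z_i$ lies in $\mathcal K$, and therefore so does $\Sigma_{II}^{-1}Z_{Ii}$.

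So the left side of (S-14) is zero whenever the coordinate vector of $j$ lies in $\mathcal K^\perp$. This covers every case except the distinguished pair $\{i,j\}$ of $\mathcal N_1$. There $Z_i$ is $\sqrt2$ times the second coordinate vector of the cap, and $j$ has weight $1/\sqrt2$ on the first. The left side of (S-14) then equals the cap's ratio $r/a=1/2$.

Now let $\psi=\mathbf Y_{-i}^T\epsilon_i/n$. With probability tending to one, all entries of $\Delta$ and of these vectors $\psi$ are at most $C\tau$ in absolute value, with $C$ independent of $A_0$. Since ${\rm sign}(\gamma_{i,I})=-Z_{Ii}$, consider the vector supported on $I$ with entries

$$\gamma_{i,I}+S_{II}^{-1}(\psi_I+\mu Z_{Ii}).$$

As $|I|\le9$, it differs from $\gamma_i$ by $O(\tau)=o(s_n)$. So it has the correct signs and satisfies the optimality equations of (3) on $I$. By (S-14), its gradient at each $j\notin I\cup\{i\}$ is at most $C\tau+\mu(1/2+C\tau)$ in absolute value. This is less than $\mu$ when $A_0$ and $n$ are large. The vector is therefore the unique solution of (3). ∎
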